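# Hybrid Reinforcement Learning in Large Adversarial MDPs: Minimax Regret without Models or Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what hybrid feedback can achieve in adversarial Markov Decision Processes (MDPs) that are too large to enumerate. The learner has no model class and no value class. It is given a list that contains the behavior policy, and a list that contains the occupancy ratio of one comparator policy. With on-policy or off-policy feedback alone, regret stays linear for a number of episodes exponential in the horizon $H$. With both, the minimax regret over $T$ episodes is $\widetilde\Theta\big((H^4C\log N)^{1/3}T^{2/3}\big)$, where $C$ measures the comparator's coverage and $N$ is the product of the list sizes. The upper bound allows arbitrary losses, changing transitions and misspecification, and it has a polynomial-time version for linear ratios. The lower bound holds already in a fixed MDP with a known uniform behavior policy.

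## 1. Introduction

In hybrid reinforcement learning (RL), a learner observes its own trajectories together with those of a behavior policy. Cheng, Zhou and Ji (2026) formulated this problem for adversarial losses. They run on-policy and off-policy learners side by side and obtain a guarantee of each kind. Their bounds grow with the number of states, and they leave function approximation and policy optimization as open directions.

Large state spaces change the basic question. In stochastic tabular MDPs, the better of a purely online and a purely offline method is already minimax optimal (Xie et al., 2021). In a large MDP both may fail, and selecting between them is then of no use. Arbitrary losses add a second difficulty. They induce arbitrary value functions, so the usual assumption of a small value class is unavailable.

One object does not depend on the losses at all: the ratio between the occupancy measures of the comparator and the behavior policy. We assume that this one function appears in a known list. The other entries may be arbitrary, and need not be ratios of any policy. Our contributions are as follows.

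- **Each feedback type fails alone.** Off-policy feedback gives linear regret even when the list has two entries and the behavior policy is uniform. On-policy feedback also gives linear regret (Theorem 1).
- **Together they suffice.** We give a policy optimization algorithm with regret $O\big((H^4C\log N)^{1/3}T^{2/3}\big)$. It needs no completeness condition and no structure on the losses, and the comparator need not be optimal (Theorem 2). For linear ratios it becomes a perceptron (Theorem 3).
- **The rate is optimal in $T$, $H$, $C$ and $\log N$ simultaneously**, up to powers of $\log T$ (Theorem 4). In particular, the $\sqrt T$ rates of the tabular theory do not carry over.

| Feedback | Behavior policy | Minimax regret |
|---|---|---|
| Off-policy | known | $\Theta(HT)$ |
| On-policy | in a known list | $\Theta(HT)$ |
| Hybrid | unrestricted | $\Theta(HT)$ |
| Hybrid | known, or in a known list | $\widetilde\Theta\big((H^4C\log N)^{1/3}T^{2/3}\big)$ |

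*Table 1.* Results when only the comparator's ratio is realizable. Theorems 1 and 4 give the parameter ranges.

## 2. Related Work

**On-Policy RL** with adversarial losses is now settled in the tabular case (Li & Tsuchiya, 2026; Zhang, 2026). Results for large MDPs use structure such as linear dynamics (Liu, Wei & Zhou, 2026) or a model class (Liu, Wei & Zimmert, 2025). Adversarial transitions are exponentially hard in general (Tian et al., 2021).

**Off-Policy RL** with adversarial losses was studied in bandits by Gabbianelli et al. (2023) and in known MDPs by Bacchiocchi et al. (2024). In stochastic MDPs, ratio-based policy learning pairs the ratio class with a realizable value class (Zhan et al., 2022; Amortila et al., 2024). Van der Laan and Kallus (2026) show that a realizable ratio suffices to *evaluate* a given policy offline. Theorem 1(a) shows that it does not suffice to *compete* with that policy when its identity is unknown.

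**Hybrid RL** with function approximation has relied on Bellman completeness (Song et al., 2023) or on values and ratios together (Amortila et al., 2024). Our algorithm is closest to CPI (Kakade & Langford, 2002) and PSDP (Bagnell et al., 2003), which roll out from a reference distribution. These methods need policy completeness, or a comparator whose state distribution is close to the reference one. Coverage alone cannot replace such conditions (Krishnamurthy et al., 2025). We show that a list containing the comparator's ratio can. To our knowledge, this is new even for stochastic losses.

## 3. Large Adversarial MDPs

### 3.1. Preliminaries

**Interaction Protocol.** There are $T$ episodes of $H$ steps. State and action sets are finite and may depend on the step. Their sizes do not enter our regret bounds. Episode $t$ has a transition function $P_t$, which includes the initial distribution, and losses $\ell_{t,h}(s,a)\in[0,1]$. Both are unknown and fixed in advance.

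In episode $t$ the learner executes a Markov policy $\pi_t$. *On-policy feedback* is the resulting trajectory with its losses. *Off-policy feedback* is an independent trajectory $(s^{\rm B}_{t,h},a^{\rm B}_{t,h})_h$ of a fixed Markov policy $\pi^{\rm B}$ in the same episode, with its losses. *Hybrid feedback* is both.

**Regret.** Let $V_t(\pi)$ be the expected total loss of $\pi$ in episode $t$. The regret against a comparator $\pi^{\rm C}$ is
$$\mathbb E[R(\pi^{\rm C})]=\mathbb E\sum_{t=1}^T\big(V_t(\pi_t)-V_t(\pi^{\rm C})\big).$$

**Weight Functions.** Let $q^\pi_{t,h}(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$ of episode $t$, and put $\mu_{t,h}=q^{\pi^{\rm B}}_{t,h}$. For a real function $w=(w_h(s,a))$, define
$$\mathcal C_2(w)=\frac1T\sum_{t,h}\mathbb E_{\mu_{t,h}}[w_h^2],\qquad \mathrm{err}(\pi,w)=\sum_{t,h}\big\|q^\pi_{t,h}-\mu_{t,h}w_h\big\|_1 .$$
The learner is given a finite class $\mathcal W$ of nonnegative weight functions and a finite policy class $\mathcal B\ni\pi^{\rm B}$. A known behavior policy is the case $|\mathcal B|=1$. We fix $N\ge\max\{2,|\mathcal W||\mathcal B|\}$.

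**Definition 1 (Realizable Comparator).** A policy $\pi^{\rm C}$ is *$C$-realizable* if some $w\in\mathcal W$ has $\mathrm{err}(\pi^{\rm C},w)=0$ and $\mathcal C_2(w)\le C$.

For fixed transitions and the exact ratio $w=q/\mu$, we have $\mathcal C_2(w)=\sum_{h,s,a}q^2/\mu$. This is at most the coverage ratio $\sum_{h,s,a}q/\mu$ of Cheng et al. (2026), and at most $H\max q/\mu$.

*Remark 1 (Examples).* Finite model and policy classes yield a class $\mathcal W$, by listing all the ratios they induce. Definition 1 also covers cases with no small model class. Suppose the state has a controlled part with fixed dynamics, and an independent exogenous part whose dynamics change arbitrarily between episodes. If $\pi^{\rm B}$ and $\pi^{\rm C}$ read only the controlled part, their ratio is the same in every episode. The losses may depend on the whole state.

### 3.2. Learning with One Feedback Type

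**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for $T\ge2$ and $H\ge c_0\log T$. In each case below, every algorithm has regret $\Omega(HT)$ against a $4H$-realizable comparator in some MDP with fixed transitions and losses.*

*(a) Feedback is off-policy, $\pi^{\rm B}$ is uniform and known, and $|\mathcal W|=2$.*

*(b) Feedback is on-policy, $|\mathcal W|=1$, and $\log|\mathcal B|=O(\log T)$.*

*(c) Feedback is hybrid and $\log|\mathcal W|=O(\log T)$, but no class $\mathcal B$ is given.*

In part (a), a false candidate agrees with all off-policy data, yet following it leads to states that $\pi^{\rm B}$ almost never reaches. No form of pessimism can detect this. Part (b) is a combination lock. Part (c) shows that some knowledge of the behavior policy is indispensable.

## 4. Hybrid Feedback

### 4.1. Challenge and Insights

Off-policy data cannot certify a candidate, and executing the candidates one at a time costs a power of $N$. We therefore make no attempt to identify the true ratio. Each candidate instead serves as a *test* of the learner's current policy.

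Fix an episode and a roll-in policy $b$ with occupancy $\widehat\mu$. Let $V_h$ and $Q_h$ be the loss-to-go functions of a policy $\widehat\pi$, and define
$$G(w)=\sum_h\mathbb E_{\widehat\mu_h}\big[w_h(s,a)\,(V_h(s)-Q_h(s,a))\big].\tag{1}$$
If $w$ is the comparator's ratio relative to $b$, then $G(w)$ is the regret of $\widehat\pi$ in this episode. It is thus enough to keep the cumulative value of $G(w)$ small for every candidate, true or false. Two facts make this possible.

**Any mixture of tests can be passed.** Given $u\ge0$, take
$$\widehat\pi_h(a\mid s)\propto b_h(a\mid s)\,u_h(s,a),\tag{2}$$
with $\widehat\pi=b$ where the normalizer vanishes. Then $G(u)=0$ for all losses and all transitions.

**One trajectory evaluates every test.** Draw $k$ uniformly from $\{0,\dots,H\}$. Follow $b$ for $k$ steps and $\widehat\pi$ afterwards, and let $Y$ be the total loss. Write $w_h(s)=\sum_ab_h(a\mid s)w_h(s,a)$ and $w_0=w_{H+1}=0$. Then
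$$X(w)=Y\cdot\big(w_{k+1}(s_{k+1})-w_k(s_k,a_k)\big)\tag{3}$$
has mean $G(w)/(H+1)$ for every $w$.

### 4.2. Our Design and Main Results

**Algorithm 1** Ratio Matching

**Input:** exploration rate $\gamma\in(0,1]$ and clipping level $\Gamma>0$. Write $\bar w=\min\{w,\Gamma\}$.

**Initialization:** $p_1\equiv1$ on $\mathcal W$ and $\nu_1\equiv1$ on $\mathcal B$.

**For** $t=1,\dots,T$:

1. Draw $b_t\in\mathcal B$ with probability proportional to $\nu_t$.
2. Form $\widehat\pi_t$ by (2) from $b_t$ and $u_t=\sum_wp_t(w)\bar w$.
3. With probability $1-\gamma$, execute $\widehat\pi_t$ and set $X_t\equiv0$. Otherwise, switch from $b_t$ to $\widehat\pi_t$ after a uniform number $k\in\{0,\dots,H\}$ of steps, and form $X_t$ by (3).
4. On-policy update: $p_{t+1}(w)=p_t(w)\big(1+X_t(\bar w)/(2H\Gamma)\big)$.
5. Off-policy update: $\nu_{t+1}(b)=\nu_t(b)\prod_hb_h(a^{\rm B}_{t,h}\mid s^{\rm B}_{t,h})^{1/2}$.

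The online learning components are classical. Rule (2) is the mixture rule for sleeping experts (Freund et al., 1997; Blum & Mansour, 2007). Step 4 is Prod (Cesa-Bianchi et al., 2007), and Step 5 is a tempered posterior (Zhang, 2006).

**Theorem 2.** *For arbitrary $(P_t,\ell_t)_{t\le T}$, every policy $\pi^{\rm C}$ and every $w\in\mathcal W$, Algorithm 1 ensures*
$$\mathbb E[R(\pi^{\rm C})]\le\gamma HT+\frac{8H^2\Gamma\log N}{\gamma}+\frac{4HT\,\mathcal C_2(w)}{\Gamma}+H\,\mathrm{err}(\pi^{\rm C},w).\tag{4}$$
*With $\gamma=\min\{1,(32HC\log N/T)^{1/3}\}$ and $\Gamma=4C/\gamma$, every $C$-realizable comparator satisfies*
$$\mathbb E[R(\pi^{\rm C})]\le10\,(H^4C\log N)^{1/3}\,T^{2/3}.$$

*Remark 2 (The Role of Each Feedback).* Off-policy trajectories teach the learner to imitate $\pi^{\rm B}$. On-policy trajectories reveal what happens when it takes over partway through, and only their total loss is needed. If $\pi^{\rm B}$ is known, the off-policy data can be discarded. Theorem 4 shows that using them cannot improve the worst-case rate.

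*Remark 3 (Sample Complexity).* The proof bounds the regret of the policies $\widehat\pi_t$ by the last three terms of (4). With $\gamma=1$ and $\Gamma=\sqrt{TC/(2H\log N)}$, these are at most $12\sqrt{H^3CT\log N}$. In a fixed MDP, a random iterate is therefore within $\varepsilon$ of every $C$-realizable policy, in expectation, after $O(H^3C\log N/\varepsilon^2)$ episodes.

### 4.3. An Efficient Algorithm for Linear Ratios

Suppose $\pi^{\rm B}$ is known and we are given features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. Write $w^\beta=\langle\beta,\phi\rangle$, and extend the conventions of (3) to $\phi$. Run Steps 2 and 3 with $b_t=\pi^{\rm B}$ and $u_t=\max\{w^{\beta_t},0\}$, starting from $\beta_1=0$. In exploration episodes update
$$\beta_{t+1}=\beta_t+Y\Big(\phi_{k+1}(s_{k+1})-\mathbf 1\{w_k^{\beta_t}(s_k,a_k)\ge0\}\,\phi_k(s_k,a_k)\Big),\tag{5}$$
and otherwise keep $\beta_t$. This is a feature version of regret matching (Hart & Mas-Colell, 2000). With $A$ actions it takes $O(dAH)$ time per episode.

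**Theorem 3.** *For arbitrary $(P_t,\ell_t)_{t\le T}$, every $\pi^{\rm C}$ and every $\beta$, update (5) ensures*
$$\mathbb E[R(\pi^{\rm C})]\le\gamma HT+4H^2\|\beta\|\sqrt{T/\gamma}+2H\,\mathrm{err}(\pi^{\rm C},w^\beta).$$
*If $\|\beta\|\le r$ and $\gamma=\min\{1,(Hr)^{2/3}T^{-1/3}\}$, the regret is at most $5H^{5/3}r^{2/3}T^{2/3}+2H\,\mathrm{err}(\pi^{\rm C},w^\beta)$.*

### 4.4. A Matching Lower Bound

Algorithm 1 may look wasteful. An exploration episode can cost $H$, it tests a single switching time, and the off-policy losses are ignored. None of this can be improved beyond logarithmic factors.

**Theorem 4.** *There are absolute constants $c_0,c>0$ such that the following holds. Suppose $T\ge2$ and*
$$H\ge c_0\log^2T,\qquad C\ge c_0H\log T,\qquad \log N\ge c_0\log T,\qquad T\ge HC\log N.$$
*Then for every algorithm with hybrid feedback there are an MDP with fixed transitions and losses, a known uniform $\pi^{\rm B}$, a class with $|\mathcal W|\le N$, and a $C$-realizable $\pi^{\rm C}$ such that*
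$$\mathbb E[R(\pi^{\rm C})]\ge c\,(H^4C\log N)^{1/3}\,T^{2/3}\big/\log^{7/3}T.$$

The last condition only excludes the range where Theorem 2 is trivial. Some restriction like the others is also needed. For example, a bandit algorithm over the $N$ induced policies has regret $\widetilde O(H\sqrt{NT})$.

The construction has a hidden counter. Paid actions push it down, and free actions let it climb. While the counter is low, one secret free action per step has the same effect as a uniformly random action. The comparator plays these actions, so it reproduces the behavior policy's counter distribution at no cost.

The final loss is flat for low counters, where $\pi^{\rm B}$ stays, and for high counters, where cheap policies end up. To learn anything, the learner must pay about $H$ to land in between. Even then, the secret shifts the counter by only $O(\log^2T)$. Paying for information leads to $T^{2/3}$, as in partial monitoring (Cesa-Bianchi et al., 2006).

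## 5. Conclusion

One realizable occupancy ratio makes large adversarial MDPs learnable with hybrid feedback, although neither feedback type suffices alone. Theorems 2 and 4 determine the regret up to logarithmic factors. Two questions remain:

- Can the optimal rate be attained with few calls to an optimization oracle over a general class $\mathcal W$?
- What is the best trade-off between comparators of different coverage when $C$ is not supplied?

## References

- Amortila, Foster, Jiang, Sekhari, Xie. Harnessing density ratios for online reinforcement learning. ICLR 2024.
- Bacchiocchi, Stradi, Papini, Metelli, Gatti. Online learning with off-policy feedback in adversarial MDPs. IJCAI 2024.
- Bagnell, Kakade, Ng, Schneider. Policy search by dynamic programming. NeurIPS 2003.
- Blum, Mansour. From external to internal regret. JMLR, 2007.
- Cesa-Bianchi, Lugosi, Stoltz. Regret minimization under partial monitoring. Math. Oper. Res., 2006.
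- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- Cheng, Zhou, Ji. Hybrid reinforcement learning in adversarial Markov decision processes. ICML 2026.
- Freund, Schapire, Singer, Warmuth. Using and combining predictors that specialize. STOC 1997.
- Gabbianelli, Neu, Papini. Online learning with off-policy feedback. ALT 2023.
- Hart, Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
- Kakade, Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Li, Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Liu, Wei, Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
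- Liu, Wei, Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT 2025.
- Sekhari, Dann, Mohri, Mansour, Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun. Hybrid RL: Using both offline and online data can make RL efficient. ICLR 2023.
- Tian, Wang, Yu, Sra. Online learning in unknown Markov games. ICML 2021.
- van der Laan, Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- Xie, Jiang, Wang, Xiong, Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS 2021.
- Zhan, Huang, Huang, Jiang, Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT 2022.
- Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
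- Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.

## A. Upper Bounds

### A.1. Supporting Lemmas

In Lemmas 1 and 2, fix an episode, a policy $b$ and a function $u\ge0$. Define $\widehat\pi$, $G$ and $X$ by (1)–(3).

**Lemma 1.** *We have $G(u)=0$. For every policy $\pi$ and every real $w$,*
$$V(\widehat\pi)-V(\pi)\le G(w)+H\sum_h\|q_h^\pi-\widehat\mu_hw_h\|_1.$$

*Proof.* By (2), $\widehat\mu_h(s,a)u_h(s,a)=\widehat\mu_h(s)u_h(s)\widehat\pi_h(a\mid s)$. Also $\sum_a\widehat\pi_h(a\mid s)Q_h(s,a)=V_h(s)$. Hence $G(u)=0$.

Telescoping along a trajectory of $\pi$ gives the performance difference identity
$$V(\widehat\pi)-V(\pi)=\sum_h\mathbb E_{q^\pi_h}[V_h(s)-Q_h(s,a)].$$
Compare this with (1) and use $|V_h-Q_h|\le H$. ∎

**Lemma 2.** *Let $\mathbb E_k$ denote expectation when the switch occurs after $k$ steps. For every real $w$, $\sum_{k=0}^H\mathbb E_k[X(w)]=G(w)$. If $w\ge0$, then $\sum_{k=0}^H\mathbb E_k[X(w)^2]\le2H^2\sum_h\mathbb E_{\widehat\mu_h}[w_h^2]$.*

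*Proof.* Let $Y_{<h}$ be the loss before step $h$, and let $\mathbb E^b$ refer to following $b$ throughout. Under both $\mathbb E_{h-1}$ and $\mathbb E_h$, the trajectory up to $s_h$ is generated by $b$. Therefore
$$\mathbb E_{h-1}[Yw_h(s_h)]=\mathbb E^b\big[w_h(s_h,a_h)(Y_{<h}+V_h(s_h))\big],$$
$$\mathbb E_h[Yw_h(s_h,a_h)]=\mathbb E^b\big[w_h(s_h,a_h)(Y_{<h}+Q_h(s_h,a_h))\big].$$
Subtracting and summing over $h$ proves the first claim.

For $w\ge0$ we have $X(w)^2\le H^2\big(w_{k+1}(s_{k+1})^2+w_k(s_k,a_k)^2\big)$. Apply Jensen's inequality to the first square and sum over $k$. ∎

**Lemma 3.** *In Algorithm 1, let $\widehat\mu_{t,h}=q^{b_t}_{t,h}$. Then*
$$\mathcal D:=\mathbb E\sum_{t,h}\big\|\sqrt{\widehat\mu_{t,h}}-\sqrt{\mu_{t,h}}\big\|_2^2\le2H\log|\mathcal B|.$$

*Proof.* Let $Z_t=\sum_b\nu_t(b)/\nu_t(\pi^{\rm B})$, so that $Z_1=|\mathcal B|$ and $Z_{T+1}\ge1$. Let $\mathbb P_t^b$ be the trajectory law of $b$ in episode $t$.

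Transition probabilities cancel in likelihood ratios. Thus $Z_{t+1}/Z_t$ is the $\nu_t$-weighted average of $(\mathbb P_t^b/\mathbb P_t^{\pi^{\rm B}})^{1/2}$ at the off-policy trajectory. Using $\log x\le x-1$,
$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\le-\frac12\,\mathbb E\Big\|\sqrt{\mathbb P_t^{b_t}}-\sqrt{\mathbb P_t^{\pi^{\rm B}}}\Big\|_2^2 .$$
Summing over $t$ bounds the total expected squared Hellinger distance by $2\log|\mathcal B|$. Passing to any of the $H$ marginals cannot increase this distance. ∎

### A.2. Proof of Theorem 2

Let $G_t$ be (1) for episode $t$, and put $\kappa=\gamma/(H+1)\ge\gamma/(2H)$. Given the past and $b_t$, Lemma 2 shows that $X_t(w)$ has mean $\kappa G_t(w)$.

**Step 1: the tests.** We have $|X_t(\bar w)|\le H\Gamma$, so the weights $p_t$ stay positive. Their sum changes by $X_t(u_t)/(2H\Gamma)$, which has conditional mean zero by Lemma 1. Hence $\mathbb E\log p_{T+1}(w)\le\log|\mathcal W|$.

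Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with the second moment bound of Lemma 2. This gives
$$\mathbb E\sum_tG_t(\bar w)\le\frac{2H\Gamma}{\kappa}\log|\mathcal W|+\frac H\Gamma\,\mathbb E\sum_{t,h}\mathbb E_{\widehat\mu_{t,h}}[\bar w_h^2].\tag{6}$$

**Step 2: clipping and imitation.** Put $\Delta=\sqrt{\widehat\mu}-\sqrt\mu$. At every $(t,h,s,a)$,
$$w-\bar w\le\frac{w^2}{4\Gamma},\qquad \widehat\mu\bar w^2\le2\mu w^2+2\Gamma^2\Delta^2,$$
$$|\widehat\mu-\mu|\,\bar w\le\big(\Delta^2+2|\Delta|\sqrt\mu\big)\bar w\le2\Gamma\Delta^2+\frac{\mu w^2}{\Gamma}.$$
The last term of (6) is therefore at most $2HT\mathcal C_2(w)/\Gamma+2H\Gamma\mathcal D$. Moreover,
$$\mathbb E\sum_{t,h}\|q^{\pi^{\rm C}}_{t,h}-\widehat\mu_{t,h}\bar w_h\|_1\le\mathrm{err}(\pi^{\rm C},w)+\frac{5T\mathcal C_2(w)}{4\Gamma}+2\Gamma\mathcal D.$$

**Step 3: combining.** Lemmas 1 and 3 now give
$$\mathbb E\sum_t\big(V_t(\widehat\pi_t)-V_t(\pi^{\rm C})\big)\le\frac{4H^2\Gamma}{\gamma}\log|\mathcal W|+8H^2\Gamma\log|\mathcal B|+\frac{13HT\mathcal C_2(w)}{4\Gamma}+H\,\mathrm{err}(\pi^{\rm C},w).$$
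Exploration adds at most $\gamma HT$, which proves (4).

With the stated tuning and $\gamma<1$, each of the first three terms of (4) is at most $\gamma HT$, and $3\cdot32^{1/3}<10$. If $\gamma=1$, the claimed bound exceeds $HT$. ∎

### A.3. Proof of Theorem 3

Let $\delta_t=\beta_{t+1}-\beta_t$. By (5), $\langle\beta_t,\delta_t\rangle\le X_t(u_t)$, and the right side has conditional mean zero. Also $\mathbb E\|\delta_t\|^2\le4\gamma H^2$. Hence $\mathbb E\|\beta_{T+1}\|^2\le4\gamma H^2T$.

Let $w=w^\beta$ and $w^-=\max\{-w,0\}$. In an exploration episode,
$$X_t(w)\le\langle\beta,\delta_t\rangle+Hw_k^-(s_k,a_k).$$
Since occupancies are nonnegative, $\sum_{t,h}\mathbb E_{\mu_{t,h}}[w_h^-]\le\mathrm{err}(\pi^{\rm C},w)$. Summing over $t$ and applying Lemma 2,
$$\kappa\,\mathbb E\sum_tG_t(w)\le2H\|\beta\|\sqrt{\gamma T}+\kappa H\,\mathrm{err}(\pi^{\rm C},w).$$
Divide by $\kappa$, apply Lemma 1, and add $\gamma HT$. The tuned bound follows by substitution, and is trivial when $\gamma=1$. ∎

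## B. Lower Bounds

### B.1. Hiding Part of the State

A *latent instance* has states $(v,z)$ with $z$ in a finite set $Z$. Its losses and the members of $\mathcal W$ and $\mathcal B$ do not depend on $z$. A *blind* learner never sees $z$. The next lemma is the usual random-decoder argument (Sekhari et al., 2021; Krishnamurthy et al., 2025).

**Lemma 4.** *Fix a family of latent instances with common state sets, action sets and classes. For every algorithm there is a blind learner, with the same feedback type, that has the following property. Each latent instance has an ordinary counterpart, with the same class sizes, $\mathcal C_2$ and $\mathrm{err}$, on which the algorithm's regret is at least the blind learner's regret minus one.*

*Proof.* Let $F=2H^2T^3$ and take bijections $\sigma_h:Z\times[F]\to[|Z|F]$. Replace the state $(v,z)$ at step $h$ by $(v,\sigma_h(z,j))$, where $j\in[F]$ is fresh and uniform. The result is an MDP. The occupancies of $\pi^{\rm B}$ and $\pi^{\rm C}$ acquire the same uniform factor, so $\mathcal C_2$ and $\mathrm{err}$ are unchanged.

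Draw the $\sigma_h$ independently and uniformly. Except with probability $2HT^2/F=1/(HT)$, the $2T$ indices $j$ at each step are distinct. On this event, each label is uniform over the unused labels, given the entire past and all hidden states so far.

A blind learner can draw such labels itself and run the algorithm on them. The two expected total losses differ by at most one. Some choice of $(\sigma_h)$ is at least as bad for the algorithm as the average. ∎

It remains to prove lower bounds for blind learners. Every construction below ends with a visible *verdict* $\xi\in\{0,1\}$. Each remaining step has a single action and loss $\xi$, and the hidden state is discarded. Unspecified losses are zero.

### B.2. Proof of Theorem 1

**(a)** Let $n=\lfloor H/2\rfloor-1$. The first action selects one of two rooms, which stays visible. In each of the next $n$ steps, action $a\in\{0,1\}$ has loss $a$. In the good room, the hidden state is constant and $\xi=0$. In the bad room, the hidden state counts the ones played, and $\xi=1$ exactly when the final count is at most $n/4$.

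The comparator enters the good room, plays zeros and has no loss. Its ratio vanishes in the bad room. In the good room it is $4\cdot\mathbf 1\{a=0\}$ during the $n$ middle steps and $2$ otherwise. The two choices of good room give $|\mathcal W|=2$.

Choose the good room uniformly. By Hoeffding's inequality, some behavior trajectory shows $\xi=1$ with probability at most $Te^{-n/8}\le1/4$. Outside this event, the run agrees with one in which all verdicts shown are zero, and that run is independent of the good room. Each episode therefore enters the bad room with probability at least $1/4$. Every action sequence there loses at least $n/4$, so the regret is at least $nT/16$.

**(b) and (c)** Let $n=\lceil\log_{3/2}(2T)\rceil\le H/2$, and draw $\theta$ uniformly from $\mathbb Z_3^n$. At step $j\le n$, the hidden state is either dead, or alive with a fresh uniform $y\in\{1,2\}$. It starts alive, and action $\theta_j+y$ kills it permanently. The verdict is $1$ exactly when it ends dead. The comparator plays $\theta$ and has no loss.

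For (b), let $\pi^{\rm B}=\pi^{\rm C}$ and $\mathcal W=\{1\}$, and let $\mathcal B$ consist of the $3^n$ action sequences.

For (c), let $\pi^{\rm B}$ play $\theta_j$ with probability $1/3$ and the other safe action with probability $2/3$. Both policies have the same state distribution, so the ratio is $3\cdot\mathbf 1\{a=\theta_j\}$ in the first $n$ steps and $1$ afterwards. A blind observer of $\pi^{\rm B}$ sees independent uniform actions and $\xi=0$, whatever $\theta$ is.

In both cases, consider the run in which every on-policy verdict is replaced by $1$. Its action sequences are independent of $\theta$, so each survives with probability $(2/3)^n$. With probability at least $1/2$ none survives, and the true run then coincides with this one. The regret is at least $HT/4$.

Lemma 4 completes all three parts. ∎

### B.3. Proof of Theorem 4

Set
$$L=\lceil18\log T\rceil,\quad K=24L,\quad n=\lfloor H/2\rfloor-1,\quad H'=H-n-1,\quad\lambda=\tfrac23,\quad\zeta=T^{-3},$$
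$$M=\Big\lfloor\frac{C}{2KH}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log N}{L}\Big\rfloor,\qquad\varepsilon=\frac1{72}\Big(\frac{JMH^2}{L^5T}\Big)^{1/3}.$$
For large $c_0$, the assumptions give $M,J\ge1$, $JMH^2\le T$ and $T/J\ge HC$. They also give
$$n\ge\max\{H/3,\,72L^2\},\qquad H^3\lambda^L\le\zeta/2,\qquad\varepsilon\le\frac1{9L},\qquad\frac{\varepsilon LT}{J}\ge1.$$

#### B.3.1. The Counter

A hidden counter $z$ starts at $0$ and runs for $n$ steps. In each step it either *drops* to $(z-2L)^+$ or *climbs* to $z+1$. There are two kinds of action:

- $K$ *free* actions, with loss $0$ and drop probability $1/K$;
- $K-1$ *paid* actions, with loss $1$ and drop probability $1-1/K$.

A *key* $\theta\in[K]^n$ makes one exception. At step $j$, if $z<L$, the free action $\theta_j$ has drop probability $1/2$.

Given the final counter $z$, the verdict is Bernoulli with mean $1/4+\varepsilon g(z)$, where
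$$g(z)=\min\{1,\,8(z-L)^+/n\}.$$
For an action sequence $a$, let $g_\theta(a)$ and $g_0(a)$ be the means of $g(z)$ with key $\theta$ and with no key. Call $a$ *cheap* if it has at most $n/(12L)$ paid actions, and *expensive* otherwise.

**Lemma 5.** *There are a multiset $\Theta$ of $T^8$ keys and numbers $e_\theta(a)\in[0,1]$, whose average over $\theta\in\Theta$ is at most $\zeta$ for every $a$, such that:*

1. *$0\le g_0(a)-g_\theta(a)\le8L^2/n+e_\theta(a)$ for every $a$;*
2. *$g_\theta(a)\ge1-e_\theta(a)$ for every cheap $a$;*
3. *$\mathbb E[g_0(a)]\le\zeta$ when $a$ is uniformly random.*

*Proof.* Fix $a$. Couple the keyless counter $z^0$ and the keyed counter $z^\theta$ with one uniform variable per step, so that $z^\theta$ drops whenever $z^0$ does. Then $D=z^0-z^\theta\ge0$ throughout.

Let $\theta$ be uniform on $[K]^n$, and put $\Phi=2^{\lceil D/L\rceil}$. A common move never increases $D$. When $z^\theta\ge L$, every move is common. When $z^\theta<L$, there are two relevant events.

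- With probability at most $1/(2K)$, only $z^\theta$ drops. Then $D$ grows by at most $L$, so $\Phi$ at most doubles.
- With probability at least $1/K$, both drop. Then $D$ becomes at most $(D-L)^+$, so $\Phi$ at least halves unless $\Phi=1$.

The expected increment of $\Phi$ is thus nonpositive when $\Phi>1$, and at most $1$ otherwise. By Markov's inequality, the final $D$ exceeds $L^2$ with probability at most $(n+1)2^{-L}$.

Let $e_\theta(a)$ be the probability, given $\theta$, that the final $D$ exceeds $L^2$ or that $z^0$ drops on more than $2n/K$ free actions. By a Chernoff bound, its mean over uniform $\theta$ is at most
$$(n+1)2^{-L}+e^{-n/(3K)}\le\zeta/2.$$
Draw $T^8$ independent uniform keys. For each $a$, the average of $e_\theta(a)$ exceeds $\zeta$ with probability at most $e^{-T^2/2}$, by Hoeffding's inequality. There are fewer than $(2K)^n<e^{T^2/2}$ sequences $a$, so a suitable $\Theta$ exists.

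Part 1 holds because $g$ is nondecreasing and $8/n$-Lipschitz.

For part 2, work outside the event defining $e_\theta(a)$. There $z^0$ drops at most $n/(6L)$ times, so it ends at or above $n-3L\cdot n/(6L)=n/2$. Hence $z^\theta\ge n/2-L^2$ and $g(z^\theta)=1$.

For part 3, uniform actions make $z^0$ drop with probability at least $(K-1)/(2K-1)\ge0.45$. One step therefore takes $\Psi=\lambda^{-z^0}$ to a value with mean at most $(0.825+\lambda^{2L})\Psi+1\le\Psi+1$. So the final $z^0$ exceeds $L$ with probability at most $(n+1)\lambda^L\le\zeta$. ∎

#### B.3.2. Making the Ratio Exact

The key action imitates a uniform action only while $z<L$. We correct this small discrepancy with a rarely used state.

**Lemma 6.** *One can start the keyed counter, with probability $\zeta$, in an extra hidden state $\bot$ with $g(\bot)=0$, and choose the transitions out of $\bot$, so that the following holds. Playing the key and playing uniformly give the same hidden-state law at every step, and under this law the final mean of $g$ is at most $\zeta$.*

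*Proof.* Let $P^*$ be the counter's kernel under the key action. Let $P^\circ$ be the average kernel of the other $2K-2$ actions. Then $P^\circ$ drops with probability $1/2$ everywhere, and it agrees with $P^*$ from every $z<L$.

Let $m_0$ put mass $1-\zeta$ at $0$, and define $m_{j+1}=\max\{m_jP^*,m_jP^\circ\}$ pointwise. The measure $m_j$ is supported on $\{0,\dots,j\}$. We claim that, for $j\le n$,
$$m_j(z)\le\lambda^z+j\lambda^L,\qquad\|m_j\|_1\le1-\zeta+jH^2\lambda^L<1.\tag{7}$$

This holds for $j=0$. Suppose it holds for $j$. Then $m_j$ has mass at most $H^2\lambda^L$ on $z\ge L$. The kernels differ only there, so the second bound holds for $j+1$. It implies the first bound at $z=0$.

A state $z\ge1$ is reached only from $z-1$ and $z+2L$. Under $P^\circ$, and under $P^*$ when $z\le L$, both transition probabilities are at most $1/2$. The incoming mass is then at most
$$\tfrac12(\lambda^{z-1}+\lambda^{z+2L})+j\lambda^L\le\lambda^z+j\lambda^L.$$
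Under $P^*$ with $z>L$, both sources are at least $L$ and the two probabilities sum to one. The incoming mass is then at most $(j+1)\lambda^L$. This proves (7).

Put $r_j=1-\|m_j\|_1>0$. At step $j+1$, let the key action move $\bot$ to $z$ with probability $(m_{j+1}-m_jP^*)(z)/r_j$. Let every other action do so with probability $(m_{j+1}-m_jP^\circ)(z)/r_j$. In each case these probabilities sum to $1-r_{j+1}/r_j$, and $\bot$ otherwise stays put.

The key action and the average of the other actions now both map the law $(m_j,r_j)$ to $(m_{j+1},r_{j+1})$. Hence so does a uniform action. Finally, $g$ vanishes below $L$, so its mean is at most $H^2\lambda^L\le\zeta$. ∎

#### B.3.3. The Instances

The first state shows a uniform context $x\in[J]$, and the first action selects a room $i\in[M]$. Both stay visible. The counter then runs for $n$ steps, and the verdict is charged for the last $H'\ge H/2$ steps.

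Each context has a secret $(i_x,\theta_x)\in[M]\times\Theta$. Room $i_x$ has the counter of Lemma 6 with key $\theta_x$. All other rooms have the keyless counter. The behavior policy is uniform. The comparator enters room $i_x$ and plays $\theta_x$.

By Lemma 6, the comparator's ratio does not depend on the hidden state. It vanishes outside room $i_x$. In that room it equals $M(2K-1)\mathbf 1\{a=\theta_{x,j}\}$ at counter step $j$, and $M$ at all other steps. Let $\mathcal W$ contain these functions for all choices of secrets. Then $|\mathcal W|\le T^{9J}\le N$, and the true ratio has $\mathcal C_2\le2KMH\le C$. So the comparator is $C$-realizable. Its expected total loss is at most $TH'/4+1$.

Some trajectory starts at $\bot$ with probability at most $2T\zeta$. Removing $\bot$ thus changes the learner's expected total loss by at most $2HT^2\zeta\le2$. We analyze the learner with $\bot$ removed.

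A blind learner receives no information while the counter runs. In effect, it sees $x$, chooses a room and a sequence $a$, and observes $\xi$. Define the *excess* of such an episode as
$$\#\{\text{paid actions in }a\}+H'\varepsilon\,g_{\theta_x}(a).$$
Since $g_0\ge g_{\theta_x}$, the episode's expected loss is at least $H'/4$ plus its excess, in any room. The regret is therefore at least the expected total excess minus $3$.

#### B.3.4. Bounding the Excess

Draw the secrets independently and uniformly. Fix a context $x$ and the secrets of all other contexts. Let $\mathbb P_{i,\theta}$ be the law of the interaction when $x$ has secret $(i,\theta)$. Let $\mathbb P_0$ be its law when no room of $x$ has a key.

Put $n_0=\lceil\varepsilon LT/J\rceil$. Let $E_\theta$ be the event that the learner's episodes with context $x$ satisfy at least one of the following:

- (A) at least $n_0$ of them are expensive;
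- (B) there are at least $T/(2J)$ of them, and $e_\theta(a)\le1/2$ in each.

Suppose $\theta_x=\theta$. In case (A), their total excess is at least $n_0n/(12L)\ge\varepsilon HT/(36J)$. In case (B), Lemma 5 gives each of them excess at least $\min\{n/(12L),H'\varepsilon/2\}\ge H\varepsilon/4$. Either way,
$$\text{on }E_\theta,\text{ context }x\text{ contributes excess at least }\varepsilon HT/(36J).\tag{8}$$

The law $\mathbb P_0$ does not depend on $\theta$. By Chebyshev's and Markov's inequalities, the average of $\mathbb P_0(E_\theta)$ over $\theta\in\Theta$ is at least $1-4J/T-2T\zeta\ge3/4$.

Stop the interaction after the $n_0$-th expensive episode with context $x$, or after episode $T$ if there is none. The stopped history determines $E_\theta$.

The two laws differ only in the verdicts of trajectories with context $x$ and room $i$. All verdict means lie in $[1/4,3/4]$. By the chain rule, each such trajectory contributes at most $6\varepsilon^2(g_0(a)-g_\theta(a))^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\theta})$, in expectation under $\mathbb P_0$. By Lemma 5, the squared difference is at most

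- $128L^4/n^2+2e_\theta(a)$ for an expensive on-policy trajectory;
- $e_\theta(a)$ for a cheap on-policy trajectory;
- $g_0(a)$, which has mean at most $\zeta$, for an off-policy trajectory.

Each trajectory visits one of the $M$ rooms. Averaged over $(i,\theta)$, the divergence between the stopped laws is thus at most
$$6\varepsilon^2\Big(\frac{128L^4n_0}{Mn^2}+3T\zeta\Big)\le\frac{24^3\varepsilon^3L^5T}{JMH^2}+\frac{18}{T^2}=\frac1{27}+\frac{18}{T^2}\le\frac18 .$$
Here we used $n\ge H/3$ and $n_0\le2\varepsilon LT/J$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So the average of $\mathbb P_{i,\theta}(E_\theta)$ is at least $1/2$.

Summing (8) over the $J$ contexts, the expected total excess is at least $\varepsilon HT/72$. By Lemma 4, some ordinary instance has
$$\mathbb E[R(\pi^{\rm C})]\ge\frac{\varepsilon HT}{72}-4\ge\frac{\varepsilon HT}{144},$$
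where the last step uses $\varepsilon HT\ge H/L\ge144L$. Finally, $JM\ge C\log N/(192L^2H)$, so
$$\varepsilon HT=\Omega\big((H^4C\log N)^{1/3}\,T^{2/3}\,L^{-7/3}\big).\qquad∎$$
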